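# Quasiconvex optimization with noisy function values in fixed dimension: the optimal convergence rate of the best iterate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic finite-difference scheme of Khachatryan minimizes a maximum of smooth quasiconvex functions with nonvanishing gradients. It spends about $T^2$ noisy evaluations, and the best of its $T$ iterates has expected error $O(T^{-1/2})$. We determine how far such estimates can be improved by arbitrary methods that make $N$ noisy evaluations and return $T$ points. The dimension $n\ge2$ is fixed, $N$ is large, and $T\le N^{(n-1)/2}$. The upper bounds hold on every convex body, and the matching lower bounds hold on the cube.

For $L$-Lipschitz quasiconvex functions whose subgradients have norm at least $\gamma$ on the feasible set, the minimax error is $\sigma\kappa^{3/2}N^{-1/2}T^{-1/(\kappa(n-1))}$, up to factors depending only on $n$. Here $\kappa=L/\gamma>1$, and $\sigma^2$ bounds the noise variance. Thus the condition number enters the exponent of the rate. For maxima of smooth quasiconvex functions with nonvanishing gradients and an available active index, the minimax order is $N^{-1/2}T^{-1/(n-1)}$. With the evaluation budget of the finite-difference scheme, the two optimal rates are $T^{-1-1/(\kappa(n-1))}$ and $T^{-n/(n-1)}$.

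**Keywords:** quasiconvex function, noisy evaluations, best iterate, minimax lower bound, convergence rate

**Mathematics Subject Classification:** 90C15, 90C26, 90C56, 62C20.

## Introduction. The best-iterate criterion

Khachatryan [1] studies batch finite-difference schemes for quasiconvex minimization from noisy function values. He measures their accuracy by the smallest true value among the first $T$ iterates. For a maximum of smooth functions with nonvanishing gradients, [1, Theorem 2.1] bounds the expected error by $O(T^{-1/2})$. For regular Lipschitz functions without stationary points in the feasible set, [1, Theorem 2.2] asserts convergence without a rate. Khachatryan and Lara [2, Theorem 2] later obtained the rate $O(T^{-1/2})$ for the latter class using exact subgradients.

When a method makes $N$ noisy evaluations and returns a single point, an error of order $N^{-1/2}$ is unavoidable even for convex functions [3, 4]. For Lipschitz convex functions this order is attained up to logarithms [5], and on an interval the logarithms were recently removed [6]. Unimodal functions of one variable are treated in [7].

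These lower bounds do not apply to the criterion of [1], because the method is not asked to recognize its best iterate. Astete-Morales, Cauwet and Teytaud [8] observed that a criterion of this kind can decrease faster than the error of a single output. For the function $\|x\|^2$, under assumptions on the convergence of an evolution strategy, they obtained a faster rate by scattering extra points around the current approximation. We use the same idea in Section 4. We know of no earlier minimax result for this criterion on the classes considered in [1].

We write:

- $(x,y)$ for the scalar product and $B_\delta(x)$ for a closed Euclidean ball;
- $f'(x)$ for the gradient and $\partial f(x)$ for the Clarke subdifferential [9];
- $d=n-1$, where $n\ge2$ is the dimension;
- $c_n$, $C_n$ for positive constants that depend only on $n$ and may change from line to line.

Let $M\subset\mathbb R^n$ be a convex body, that is, a convex compact set with nonempty interior. The problem is
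$$f(x)\to\min,\qquad x\in M. \tag{0.1}$$
Fix a minimizer $x^*$ and put $f^*=f(x^*)$. As in [1, Corollary 1.1], the functions are defined on
$$U=M+B_D(0),\qquad D=\max\{1,\operatorname{diam}M\}.$$
Fix $L>\gamma>0$, $L_2>0$, $\sigma>0$ and an integer $r\ge1$, and put $\kappa=L/\gamma$.

**Definition 0.1.** The class $\mathcal F$ consists of the quasiconvex $L$-Lipschitz functions on $U$ such that $\operatorname{dist}(0,\partial f(x))\ge\gamma$ for all $x\in M$.

**Definition 0.2.** The class $\mathcal G$ consists of the functions $f=\max_{1\le i\le r}f_i$, where each $f_i$ is quasiconvex and $L$-Lipschitz on $U$, has an $L_2$-Lipschitz gradient on $U$, and satisfies $\|f_i'(x)\|\ge\gamma$ for all $x\in M$.

The class $\mathcal G$ corresponds to [1, Theorem 2.1], and $\mathcal F$ corresponds to [1, Theorem 2.2]. The latter theorem also assumes Clarke regularity. Our results hold with or without that assumption.

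An *$(N,T)$-method* knows $M$, $N$, $T$ and the parameters above, may be randomized, and obeys these rules:

- i) It makes at most $N$ evaluations at adaptively chosen points of $U$. An evaluation returns $f(x)+\xi$, where, conditionally on the past and on the query, $\xi$ has mean zero and variance at most $\sigma^2$.
- ii) For the class $\mathcal G$, an evaluation returns $f_i(x)+\xi$ for a chosen $i$. As in the scheme of [1], the method may also ask for an *active index* at $x$, that is, an $i$ with $f_i(x)=f(x)$. In particular, it can evaluate $f$. Index queries are counted separately.
- iii) It returns points $x^1,\dots,x^T\in M$.

The scheme of [1], with batch size $k$ at iteration $k$, is such a method with $N=T(T+1)$. Define
$$R_{\mathcal F}(N,T)=\inf_{(N,T)\text{-methods}}\ \sup_{f\in\mathcal F,\ \text{noise}}\ \Big(\mathbb E\Big[\min_{1\le k\le T}f(x^k)\Big]-f^*\Big),$$
and define $R_{\mathcal G}(N,T)$ in the same way. For $M=[0,1]^n$, all sufficiently large $N$ and $1\le T\le N^{d/2}$, we prove that
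$$R_{\mathcal F}(N,T)\asymp\frac{\sigma\kappa^{3/2}}{\sqrt N}\,T^{-\frac1{\kappa d}},\qquad R_{\mathcal G}(N,T)\asymp\frac1{\sqrt N}\,T^{-\frac1d}. \tag{0.2}$$
The constants in the first relation depend only on $n$. The constants in the second, and the threshold for $N$, may depend on all the fixed parameters. The upper bounds hold for every convex body.

These are minimax statements, so the difficult functions depend on $N$ and $T$. The constants in the upper bounds grow faster than exponentially in $n$, and we make no claim about the optimal dependence on dimension.

Section 2 contains the lower bound for $\mathcal F$. Sections 3 and 4 construct a method that attains it. Section 5 treats $\mathcal G$.

## 1 Auxiliary facts about quasiconvex functions and simplices

The first proposition is an integrated form of the inequality in [1, Corollary 1.1], whose idea goes back to Nesterov [10].

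**Proposition 1.1.** *Let $f\in\mathcal F$ or $f\in\mathcal G$. For all $x\in M$ and $\lambda\in[0,1]$,*
$$f(x^*+\lambda(x-x^*))-f^*\le\lambda^{1/\kappa}\,(f(x)-f^*). \tag{1.1}$$

P r o o f. Let $y\in M$ and $\Delta=f(y)-f^*>0$. Put $\varphi=f$ for the class $\mathcal F$, and let $\varphi$ be a component active at $y$ for the class $\mathcal G$. Since $\Delta\le LD$, every $z$ with $\|z-x^*\|<\Delta/L$ lies in $U$. It also satisfies $\varphi(z)<\varphi(y)$.

By quasiconvexity, $(\varphi'(y'),z-y')\le0$ at every point of differentiability $y'$ sufficiently close to $y$. The set $\partial\varphi(y)$ is the convex hull of the limits of such gradients [9]. Hence $(g,z-y)\le0$ for all $g\in\partial\varphi(y)$. Taking the supremum over $z$ gives
$$(g,y-x^*)\ge\|g\|\Delta/L\ge\Delta/\kappa. \tag{1.2}$$

Put $x_\lambda=x^*+\lambda(x-x^*)$ and $h(\lambda)=f(x_\lambda)-f^*$. The function $h$ is nonnegative and Lipschitz. Suppose that it is differentiable at $\lambda\in(0,1)$. For $f\in\mathcal F$ we have $h'(\lambda)\ge\min_{g\in\partial f(x_\lambda)}(g,x-x^*)$. For $f\in\mathcal G$ we have $h'(\lambda)=(f_i'(x_\lambda),x-x^*)$ for any active $i$.

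So (1.2) gives $\lambda h'(\lambda)\ge h(\lambda)/\kappa$ when $h(\lambda)>0$. This also holds when $h(\lambda)=0$, since then $h'(\lambda)=0$. Therefore $\lambda^{-1/\kappa}h(\lambda)$ is nondecreasing on $(0,1]$. □

**Proposition 1.2.** *Let $f\in\mathcal G$, $s_0=\min\{1,\gamma/L_2\}$ and $A=2\kappa D/s_0$. For all $x\in M$ and $\lambda\in[0,1]$,*
$$f(x^*+\lambda(x-x^*))-f^*\le A\lambda\,(f(x)-f^*). \tag{1.3}$$

P r o o f. Put $s=2(f(x)-f^*)/\gamma$, so that the right-hand side equals $LD\lambda s/s_0$. If $s>s_0$, the Lipschitz condition suffices.

If $s\le s_0$, the point $z_i=x-sf_i'(x)/\|f_i'(x)\|$ lies in $U$, and
$$f_i(z_i)\le f(x)-\gamma s+L_2s^2/2\le f^*.$$
Quasiconvexity gives $f_i(x^*+\lambda(z_i-x^*))\le f^*$. Hence $f_i(x^*+\lambda(x-x^*))\le f^*+L\lambda s$ for every $i$. □

All simplices below are $n$-dimensional and have ordered vertices. A simplex $S$ with vertices $v_0,\dots,v_n$ defines *$S$-coordinates* $u_1,\dots,u_n$ by $x=v_0+\sum_iu_i(v_i-v_0)$. Put
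$$|x|_S=\max_i|u_i|,\qquad S[R]=\{x:|x|_S\le R\},\qquad \Lambda(S,\lambda)=\{x:u\in(\lambda/n)\mathbb Z^n\}.$$
We need two standard facts. The second is the argument used for barycentric spanners in [11].

**Proposition 1.3.**

1) *Every translate of $\lambda S$ contains a coordinate cube of side $\lambda/n$ in $S$-coordinates, and hence a point of $\Lambda(S,\lambda)$.*

2) *If $S$ has the largest volume among the simplices with vertices in a set $P$, then $P\subset S[1]$.*

P r o o f. In $S$-coordinates, $S$ contains $[0,1/n]^n$. This gives 1). Replacing $v_i$ by $x$ multiplies the volume by $|u_i|$, which gives 2). □

## 2 A lower bound for arbitrary methods

In this section $M=[0,1]^n$ and the noise variables are independent $\mathcal N(0,\sigma^2)$. We write $x=(y,t)\in\mathbb R^d\times\mathbb R$, and $y^k$ denotes the first $d$ coordinates of $x^k$. Note that $\|y-\theta\|\le2\sqrt n$ whenever $(y,t)\in U$ and $\theta\in[0,1]^d$.

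The next lemma concerns functions that vary at most logarithmically with the distance to a hidden point. It shows that a method has to pay separately for each scale on which it locates that point.

**Lemma 2.1.** *There is $\eta_n>0$, depending only on $n$, with the following property. Let $1\le J\le N$ be an integer, and let $F(s,t)$ be continuously differentiable with*
$$|s\,F_s(s,t)|\le a:=\eta_n\sigma\sqrt{J/N}\qquad(0\le s\le2\sqrt n,\ t\in\mathbb R). \tag{2.1}$$
*Put $f_\theta(y,t)=F(\|y-\theta\|,t)$ and $\rho=100^{-J-1}T^{-1/d}$. Then for every $(N,T)$-method there is $\theta\in[0,1]^d$ such that, for the objective $f_\theta$,*
$$\mathbb P\Big(\min_{k\le T}\|y^k-\theta\|\ge\rho\Big)\ge\frac12 .$$

P r o o f. Draw $\theta$ uniformly from $[0,1]^d$, and let $E$ be the event $\min_k\|y^k-\theta\|<\rho$. We show that $\mathbb P(E)\le2/5$. By conditioning on the randomization, we may assume that the method is deterministic. We may also assume that it makes exactly $N$ queries $(z_l,t_l)$.

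Put $h_j=100^{-j}$. For $1\le j\le J$, let $Q_j$ be the cell containing $\theta$ in the cubic grid of mesh $h_j$. Define
$$w_j(z)=\Big(\frac{h_j}{h_j+\operatorname{dist}(z,Q_j)}\Big)^2,\qquad W_j=\sum_{l=1}^Nw_j(z_l)\,\mathbf 1\{\|z_l-\theta\|>h_{j+1}\}.$$
Since $\|z-\theta\|\le\sqrt d\,(h_j+\operatorname{dist}(z,Q_j))$, we have $w_j(z)\le d\,h_j^2/\|z-\theta\|^2$. Summing this geometric progression over those $j$ for which $h_j<100\|z-\theta\|$, we obtain
$$\sum_{j=1}^JW_j\le2\cdot10^4\,dN. \tag{2.2}$$
Put $m=2\cdot10^5\,dN/J$, so that $m\ge1$.

Fix $j$ and condition on $Q_j$. Then $\theta$ is uniform in $Q_j$. Introduce the reference function
$$\bar f(z,t)=F(\bar s(z),t),\qquad \bar s(z)=\sup_{\theta'\in Q_j}\|z-\theta'\|.$$
For each fixed $(z,t)\in U$,
$$\mathbb E_\theta\big[(f_\theta-\bar f)^2(z,t)\big]\le a^2\,\mathbb E_\theta\Big[\ln^2\frac{\bar s(z)}{\|z-\theta\|}\Big]\le C_na^2w_j(z). \tag{2.3}$$
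The first inequality follows from (2.1). For the second there are two cases.

- If $\operatorname{dist}(z,Q_j)\ge h_j$, the logarithm is at most $\sqrt d\,h_j/\operatorname{dist}(z,Q_j)\le2\sqrt{d\,w_j(z)}$.
- Otherwise $w_j(z)\ge1/4$ and $\bar s(z)\le(1+\sqrt d)h_j$. Since $\mathbb P(\|z-\theta\|\le\lambda h_j)\le(2\lambda)^d$, the second moment of the logarithm is at most $C_n$.

Let $\tau$ be the first time at which $\sum_{l\le\tau}w_j(z_l)\ge m$, and put $\tau=N$ if there is no such time. Then $\sum_{l\le\tau}w_j(z_l)\le m+1\le2m$.

Let $P$ be the conditional joint law of $\theta$ and the history up to time $\tau$. Let $\bar P$ be the corresponding law when the answers are generated by $\bar f$. Under $\bar P$, the history is independent of $\theta$. The chain rule for the Kullback–Leibler divergence and (2.3) give
$$\mathrm{KL}(\bar P\,\|\,P)=\frac1{2\sigma^2}\,\mathbb E_{\bar P}\sum_{l\le\tau}(f_\theta-\bar f)^2(z_l,t_l)\le\frac{C_na^2m}{\sigma^2}\le C_n\eta_n^2 .$$
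Choose $\eta_n$ so that this is at most $1/50$. By Pinsker's inequality, the total variation distance between $P$ and $\bar P$ is at most $1/10$.

Consider the events
$$E'=E\cap\Big\{\sum_{l\le\tau}w_j(z_l)<m\Big\},\qquad E''=\Big\{\sum_{l\le\tau}w_j(z_l)\mathbf 1\{\|z_l-\theta\|\le h_{j+1}\}\ge\frac m2\Big\}.$$
Both are determined by $\theta$ and the stopped history, because $\tau=N$ whenever the stopped sum is less than $m$. Independence and Markov's inequality give
$$\bar P(E')\le T\Big(\frac{2\rho}{h_j}\Big)^d\le\frac1{50},\qquad \bar P(E'')\le\frac{2m\,(2/100)^d}{m/2}\le\frac4{50}.$$
Hence $P(E'\cup E'')\le1/5$.

Finally, $E\subset E'\cup E''\cup\{W_j\ge m/2\}$. Removing the conditioning, we get
$$\mathbb P(E)\le\frac15+\frac{2\,\mathbb E[W_j]}m .$$
Averaging over $j$ and using (2.2) gives $\mathbb P(E)\le2/5$. □

**Theorem 2.1.** *Let $M=[0,1]^n$. There is $N_0=N_0(n,L,\gamma,\sigma)$ such that, for $N\ge N_0$ and $1\le T\le N^{d/2}$,*
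$$R_{\mathcal F}(N,T)\ge c_n\,\frac{\sigma\kappa^{3/2}}{\sqrt N}\,T^{-\frac1{\kappa d}}.$$
*This remains true if only infinitely differentiable functions in $\mathcal F$ are admitted.*

P r o o f. We first construct the functions and then choose their parameters. Let $p\ge1$, $\Delta>0$ and $0<\rho_0\le1$. Put
$$b=\Delta\rho_0^{1/p},\qquad q(s)=\sqrt{s^2+\rho_0^2}.$$
Let $\psi$ be the convolution of $\max\{t+b,0\}$ with an even smooth probability density supported in $[-b,b]$. Then $\psi$ is smooth, convex and nonnegative, $0\le\psi'\le1$, and $\psi(t)=t+b$ for $t\ge0$.

Define $\Phi=\Phi(s,t)$ as the unique positive root of
$$\frac{\psi(t)}{\Phi}+q(s)\Big(\frac\Delta\Phi\Big)^p=1. \tag{2.4}$$
Put $F=\gamma p\,\Phi$ and $f_\theta(y,t)=F(\|y-\theta\|,t)$. By the implicit function theorem, $f_\theta\in C^\infty(\mathbb R^n)$.

For $c>0$, the inequality $\Phi(\|y-\theta\|,t)\le c$ is equivalent to
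$$\psi(t)/c+q(\|y-\theta\|)(\Delta/c)^p\le1.$$
The left-hand side is convex in $(y,t)$, so $f_\theta$ is quasiconvex.

Equation (2.4) gives $\Phi\ge\Delta q^{1/p}\ge b$. At $s=t=0$ it reads $b/\Phi+(b/\Phi)^p=1$, so $\Phi(0,0)\le2b$. For $s\ge3^p\rho_0$ we have $\Phi\ge3b$. Therefore
$$\|y-\theta\|\ge3^p\rho_0\quad\Longrightarrow\quad f_\theta(y,t)-\min_Mf_\theta\ge\gamma pb. \tag{2.5}$$

Put $\omega=q(\Delta/\Phi)^p\in(0,1]$. Differentiating (2.4), we find
$$\Phi_t=\frac{\psi'}{1+(p-1)\omega},\qquad \Phi_s=\frac{q'}{q}\cdot\frac{\Phi\omega}{1+(p-1)\omega}.$$
Thus $0\le\Phi_t\le1$ everywhere, and $\Phi_t\ge1/p$ for $t\ge0$. Also $0\le\Phi_s\le\Delta^p\Phi^{1-p}\le b/\rho_0$. Consequently,
$$\|f_\theta'\|\ge\gamma\ \text{ on }M,\qquad \|f_\theta'\|\le\gamma p\,(1+b/\rho_0)\ \text{ on }\mathbb R^n. \tag{2.6}$$

Next we bound $s\Phi_s$, using $sq'/q\le1$. If $\Phi\le2\Delta$, then $s\Phi_s\le\Phi/p\le2\Delta/p$. If $\Phi>2\Delta$, then
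$$s\Phi_s\le\Phi\omega\le q\Delta\,2^{1-p}\le2q\Delta/p.$$
Since $q\le3\sqrt n$ for $s\le2\sqrt n$, in both cases
$$0\le sF_s\le6\sqrt n\,\gamma\Delta\qquad(0\le s\le2\sqrt n). \tag{2.7}$$

Now take $J=\lceil\kappa\rceil$, let $a$ and $\rho$ be as in Lemma 2.1, and put
$$p=\frac{\kappa}{1+1/\ln N},\qquad \Delta=\frac a{6\sqrt n\,\gamma},\qquad \rho_0=3^{-p}\rho .$$
For large $N$ we have $J\le N$ and $p\ge\max\{1,\kappa/2\}$. Since $T^{1/d}\le\sqrt N$,
$$b/\rho_0=\Delta\rho_0^{1/p-1}\le\Delta\cdot3^\kappa100^{J+1}N^{(1-1/p)/2}=O\big(N^{-1/(2\kappa)}\big),$$
uniformly in $T$. For large $N$ this is at most $1/\ln N$, and then (2.6) shows that $f_\theta\in\mathcal F$.

By (2.7), Lemma 2.1 applies. Together with (2.5), it gives
$$R_{\mathcal F}(N,T)\ge\frac{\gamma pb}2=\frac{pa}{36\sqrt n}\,100^{-(J+1)/p}\,T^{-1/(pd)}.$$
Here $pa\ge\frac12\eta_n\sigma\kappa^{3/2}N^{-1/2}$ and $(J+1)/p\le6$. Finally, $\ln T\le\frac d2\ln N$ implies $T^{-1/(pd)}\ge e^{-1/2}T^{-1/(\kappa d)}$. □

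## 3 Localization of level sets from noisy values

From now on $M$ is any convex body. In this section $f$ belongs to $\mathcal F$ or $\mathcal G$. Put $K_c=\{x\in M:f(x)\le c\}$. An *estimate* $\hat f(x)$ is the mean of several fresh evaluations at $x$. With $\nu$ evaluations, its conditional mean square error is at most $\sigma^2/\nu$.

**Definition 3.1.** Let $S\subset M$ be a simplex and $c\in\mathbb R$. The pair $(S,c)$ is *fitted* if $S\subset K_c\subset S[18]$.

Put $G(S)=M\cap S[18]\cap\Lambda(S,1/8)$. This set has at most $\Gamma=(288n+1)^n$ points. Given $\delta>0$, a *step* from $(S,c)$ attempts to pass to the level $c'=c-\delta$ as follows.

- a) Estimate $f$ on $G(S)$ and put $P=\{x\in G(S):\hat f(x)\le c'-\delta\}$. If $P$ is contained in a hyperplane, reject. Otherwise let $S'$ be a simplex of largest volume with vertices in $P$.
- b) Estimate $f$ on $G(S')$. If $\hat f(x)\le c'+\delta$ for some $x\in G(S')\setminus S'[8]$, reject.
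- c) Otherwise accept, and return $(S',c')$.

The step is *accurate* if all its estimates have error at most $\delta$.

**Lemma 3.1.** *An accurate step has the following properties.*

1) *If it accepts, then $(S',c')$ is fitted, whether or not $(S,c)$ was fitted.*

2) *If $(S,c)$ is fitted and $c'-f^*\ge8\kappa\delta$, then it accepts.*

P r o o f. 1) We have $P\subset K_{c'}$, so $S'\subset K_{c'}$. Suppose that $K_{c'}\not\subset S'[18]$. By convexity there is $z\in K_{c'}$ with $|z|_{S'}=18$.

The set $\frac12(z+S')\subset K_{c'}$ contains a translate of $\frac18S'$, and therefore a point $x\in\Lambda(S',1/8)$. This point satisfies $8.5\le|x|_{S'}\le9.5$ and $\hat f(x)\le c'+\delta$. The step would then have rejected in b).

2) Put $K=K_{c'+2\delta}$, so that $S\subset K$. With $g=c'-f^*$,
$$\ln\frac{g+2\delta}{g-2\delta}\le\frac{4\delta}{g-2\delta}\le\frac2{3\kappa}<\frac{\ln2}\kappa .$$
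By (1.1) with $\lambda=1/2$,
$$\tfrac12(x^*+K)\subset K_{c'-2\delta}\subset M\cap S[18].$$
Hence every point of $\Lambda(S,1/8)$ in $\frac12(x^*+K)$ belongs to $P$.

Let $\ell$ be an affine function. Let $z^+$ and $z^-$ maximize and minimize it on $K$, and let $W=\ell(z^+)-\ell(z^-)$ be its oscillation on $K$. Each of the two sets
$$\tfrac12x^*+\tfrac38z^\pm+\tfrac18S\subset\tfrac12(x^*+K)$$
contains a point of $P$. The values of $\ell$ at these two points differ by at least $\frac38W-\frac18W=W/4$. So the oscillation of $\ell$ on $K$ is at most four times its oscillation on $P$.

Since $K$ has interior points, $P$ is not contained in a hyperplane. Each $S'$-coordinate has oscillation at most $2$ on $P$, by Proposition 1.3, and vanishes at a point of $P\subset K$. Therefore $K\subset S'[8]$. Every point with $\hat f(x)\le c'+\delta$ in b) belongs to $K$, so the step accepts. □

Halving the error takes a number of steps proportional to $\kappa$. Requiring all of them to be accurate would lose a factor that grows with $\kappa$. We avoid this loss by backtracking, an idea from the noisy search of Feige, Raghavan, Peleg and Upfal [12].

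**Lemma 3.2.** *Let $\Delta>0$ and $0<\pi\le1$. There is a procedure that transforms any pair $(S,c)$ with $S\subset M$ into another such pair $(S',c')$ using at most*
$$C_n\Big(\kappa+\frac{\kappa^3\sigma^2}{\pi\Delta^2}\Big)$$
*evaluations. If $(S,c)$ is fitted and $c\le f^*+2\Delta$, then with probability at least $1-\pi$ the pair $(S',c')$ is fitted and $c'\le f^*+\Delta$.*

P r o o f. Put $q=\lceil\kappa\rceil$ and $\delta=\Delta/(10q)$. Use $\nu=\lceil44\Gamma\sigma^2/(\pi\delta^2)\rceil$ evaluations per estimate.

Maintain a stack whose entry number $0$ is $(S,c)$. Make $22q$ steps, each from the current top entry. After an acceptance, push the returned pair. After a rejection, remove the top entry unless it is entry $0$. Thus entry $i$ always has level $c-i\delta$.

Let $H$ be the largest entry number ever reached, and restore the stack as it was when $H$ was first reached. Draw $i$ uniformly from $\{0,\dots,q-1\}$ and return entry $\max\{0,H-i\}$. The cost is at most $44q\Gamma\nu$, as required.

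Suppose that the input is fitted and $c\le f^*+2\Delta$. Let $Z$ be the number of inaccurate steps. Chebyshev's inequality gives
$$\mathbb E[Z]\le22q\cdot\frac{2\Gamma\sigma^2}{\nu\delta^2}\le q\pi .$$
Let $m$ be the least nonnegative integer with $c-m\delta\le f^*+9q\delta$. Then $m\le11q$.

Suppose that $H<m$. Then every attempted level exceeds $f^*+(9q-1)\delta\ge f^*+8\kappa\delta$. By Lemma 3.1, each accurate step either pushes a fitted pair or removes an unfitted one.

Consider the number of fitted entries above entry $0$ minus the number of unfitted ones. It increases by $1$ at each accurate step and decreases by at most $1$ at each other step. Hence $22q-2Z\le H<11q$, and in particular $Z>q$.

Consequently, $Z\le q$ implies $H\ge m$, and then the returned level is at most
$$c-(m-q)\delta\le f^*+\Delta .$$
By Lemma 3.1, unfitted entries are created only at inaccurate steps. So the restored stack has at most $Z$ of them. In all cases the conditional probability of failure, given the steps, is at most $Z/q$. Its expectation is at most $\pi$. □

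Call a simplex $S$ a *$\Delta$-localizer* if $S\subset K_{f^*+\Delta}$ and $x^*\in S[18]$. The simplex of a fitted pair with $c\le f^*+\Delta$ is a $\Delta$-localizer.

**Proposition 3.1.** *Put $\Delta_j=2^j\Delta_0$, where $\Delta_0=C_*\sigma\kappa^{3/2}/\sqrt N$ and $C_*=C_*(n)$ is sufficiently large. For $N\ge N_0(n,L,\gamma,\sigma,D)$, one can use at most $N$ evaluations to construct simplices $S_0,\dots,S_m\subset M$ and a point $\hat x\in M$ with the following properties. There is always a least index $\iota$ for which $S_\iota$ is a $\Delta_\iota$-localizer, and*
$$\mathbb E\big[2^{5\iota/4}\big]\le42,\qquad \mathbb E\big[f(\hat x)-f^*\mid S_0,\dots,S_m\big]\le10\Delta_\iota. \tag{3.1}$$

P r o o f. Put $\pi_j=2^{-3j/2}$, and let $m$ be the least nonnegative integer with $\Delta_m\ge4LD$. Let $S_m$ be a simplex of largest volume in $M$. Then $M\subset S_m[1]$, so $S_m$ is a $\Delta_m$-localizer.

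Estimate $f$ at any point $x^0\in M$ using $\lceil16\sigma^2/(\pi_m\Delta_m^2)\rceil$ evaluations, and put $c_m=\hat f(x^0)+\Delta_m/2$. With probability at least $1-\pi_m$, the estimation error is at most $\Delta_m/4$. In that case $\max_Mf\le c_m\le f^*+\Delta_m$, and $(S_m,c_m)$ is fitted.

For $j=m-1,\dots,0$, obtain $(S_j,c_j)$ from $(S_{j+1},c_{j+1})$ by Lemma 3.2 with parameters $\Delta_j$ and $\pi_j$. Considering the first stage that fails, we get
$$\mathbb P(\iota>j)\le\sum_{i\ge j}\pi_i\le2\pi_j .$$
Thus $\mathbb P(\iota=j)\le6\cdot2^{-3j/2}$. Since $\sum_{j\ge0}2^{-j/4}<7$, the first inequality in (3.1) follows.

Next take a vertex $v^j$ of each $S_j$ and estimate $f(v^j)$ using $\lceil\sigma^2/(\pi_j\Delta_j^2)\rceil$ evaluations. Let $\hat x$ be the vertex that minimizes $\hat f(v^j)+\Delta_j$. Denote the estimation errors by $e_j$. Since $|e_j|\le\Delta_j+e_j^2/\Delta_j$, comparison with $v^\iota$ gives
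$$f(\hat x)\le f^*+3\Delta_\iota+2\sum_je_j^2/\Delta_j .$$
The conditional expectation of the last term is at most $2\sum_j\pi_j\Delta_j\le7\Delta_0$. This proves the second inequality.

The total number of evaluations is at most
$$C_n\kappa(m+1)+C_n\frac{\kappa^3\sigma^2}{\Delta_0^2}\sum_{j\ge0}2^{-j/2}.$$
The second term is at most $N/2$ if $C_*$ is large. The first is at most $N/2$ for large $N$, because $m=O(\ln N)$. □

## 4 The optimal convergence rate for Lipschitz quasiconvex functions

The index $\iota$ is unknown to the method, so we distribute the $T$ output points among all the simplices.

**Lemma 4.1.** *Consider either class. Let $0<\beta\le1$, $A_1,A_2\ge1$ and $\varepsilon\ge0$. Suppose that for every simplex $S\subset M$ and every $\lambda\in(0,1]$ one can construct, without noisy evaluations, a set $X(S,\lambda)\subset M$ of at most $A_1\lambda^{-d}$ points such that*
$$\min_{X(S,\lambda)}f-f^*\le A_2\lambda^\beta\Delta+\varepsilon$$
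*whenever $S$ is a $\Delta$-localizer. Then, for $N$ as in Proposition 3.1 and all $T\ge1$, some $(N,T)$-method has expected error at most*
$$C_nA_1A_2\,\frac{\sigma\kappa^{3/2}}{\sqrt N}\,T^{-\beta/d}+\varepsilon .$$

P r o o f. Apply Proposition 3.1 and put $T_j=\lfloor2^{-j/4}T/7\rfloor$. The integer $\sum_jT_j$ is less than $T$. Return $\hat x$ together with the sets $X(S_j,(A_1/T_j)^{1/d})$ for those $j\le m$ with $T_j\ge A_1$. This gives at most $T$ points, which we repeat if necessary.

Put $\Theta=2^{-\iota/4}T$. If $T_\iota\ge A_1$, then $T_\iota\ge\Theta/14$, and the error is at most $14A_1A_2\Delta_\iota\Theta^{-\beta/d}+\varepsilon$.

If $T_\iota<A_1$, then $\Theta\le14A_1$, so $1\le14A_1\Theta^{-\beta/d}$. In this case we use $\hat x$ and (3.1).

In both cases the conditional expected error, given the simplices, is at most
$$140A_1A_2\Delta_\iota\Theta^{-\beta/d}+\varepsilon\le140A_1A_2\,\Delta_0\,2^{5\iota/4}\,T^{-\beta/d}+\varepsilon .$$
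Taking expectations and using (3.1) proves the lemma. □

**Theorem 4.1.** *Let $M$ be any convex body. For $N\ge N_0(n,L,\gamma,\sigma,D)$ and all $T\ge1$,*
$$R_{\mathcal F}(N,T)\le C_n\,\frac{\sigma\kappa^{3/2}}{\sqrt N}\,T^{-\frac1{\kappa d}}.$$
*The method evaluates $f$ only at points of $M$.*

P r o o f. Work in $S$-coordinates with the maximum norm, and put $Q=M\cap S[18]$. Let $X(S,\lambda)$ consist of the points of $Q\cap\Lambda(S,\lambda)$ within distance $19\lambda$ of the boundary of $Q$.

The open cubes of side $\lambda/n$ centered at these points are disjoint and lie in the $20\lambda$-neighborhood of the boundary. Since $Q$ is a convex body in $[-18,18]^n$, Steiner's formula and the monotonicity of surface area bound the volume of this neighborhood by $C_n\lambda$. Hence $|X(S,\lambda)|\le C_n\lambda^{-d}$.

Let $S$ be a $\Delta$-localizer. Since $0\notin\partial f(x^*)$, the point $x^*$ lies on the boundary of $M$, and therefore on the boundary of $Q$. The set $x^*+\lambda(S-x^*)\subset Q$ contains a point $x\in\Lambda(S,\lambda)$. This point is within $19\lambda$ of $x^*$, so $x\in X(S,\lambda)$. By (1.1), $f(x)-f^*\le\lambda^{1/\kappa}\Delta$.

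Apply Lemma 4.1 with $\beta=1/\kappa$, $A_1=C_n$, $A_2=1$ and $\varepsilon=0$. □

Theorems 2.1 and 4.1 prove the first relation in (0.2). The choices $N=T(T+1)$ and $T=1$ give the following.

**Corollary 4.1.** *Let $M=[0,1]^n$ and fix $L>\gamma>0$ and $\sigma>0$. Up to factors depending only on $n$:*

1) *$R_{\mathcal F}(T(T+1),T)$ equals $\sigma\kappa^{3/2}\,T^{-1-1/(\kappa(n-1))}$ for all sufficiently large $T$;*

2) *the least number of evaluations that guarantees a single point with expected error at most $\varepsilon$ on $\mathcal F$ equals $\kappa^3\sigma^2/\varepsilon^2$ for all sufficiently small $\varepsilon$.*

## 5 The case of a maximum of smooth functions

For the class $\mathcal G$, Proposition 1.2 removes $\kappa$ from the exponent. However, the minimizer may now be an interior point of $M$. We save one dimension by searching along lines with the active index.

**Theorem 5.1.** *Let $M$ be any convex body. There are constants $C$ and $N_0$, depending on $n,r,L,L_2,\gamma,\sigma,D$, such that for $N\ge N_0$ and $1\le T\le N^{d/2}$,*
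$$R_{\mathcal G}(N,T)\le C\,N^{-1/2}T^{-1/d}.$$
*The method uses $O(T\ln N)$ index queries. If $M=[0,1]^n$, then in the same range*
$$R_{\mathcal G}(N,T)\ge C^{-1}N^{-1/2}T^{-1/d},$$
*even for convex components and with no limit on the number of index queries.*

P r o o f. *Lower bound.* Use Lemma 2.1 with $J=1$, so that $\rho=10^{-4}T^{-1/d}$. Put
$$F(s,t)=\gamma t+\mu\sqrt{s^2+\rho^2},\qquad \mu=\frac1{\sqrt N}\min\Big\{\frac{\eta_n\sigma}{2\sqrt n},\,10^{-4}L_2\Big\}.$$
Then (2.1) holds. The function $f_\theta$ is convex, and its Hessian has norm at most $\mu/\rho\le L_2$. For large $N$ we also have $\gamma\le\|f_\theta'\|\le\gamma+\mu\le L$.

Take all components equal to $f_\theta$, and answer every index query by $1$. A point of $M$ with $\|y-\theta\|\ge\rho$ has error at least $(\sqrt2-1)\mu\rho$. The lower bound follows from Lemma 2.1.

*Upper bound.* Fix a set $V$ of $dr+1$ unit vectors, any $n$ of which are linearly independent. A nonzero vector is orthogonal to at most $d$ of them. By compactness, there is $\zeta=\zeta(n,r)>0$ such that for any unit vectors $e_1,\dots,e_r$ some $v\in V$ satisfies $|(e_i,v)|\ge\zeta$ for all $i$. Put $R=\gamma\zeta/(4L_2)$, and let $Y$ be a smallest $R$-net of $M$.

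We construct $X(S,\lambda)$ for $\lambda\le R/D$. For larger $\lambda$ we use $X(S,R/D)$, which changes only the constant $A_1$ in Lemma 4.1.

For each $v\in V$, choose at most $C_n\lambda^{-d}$ lines parallel to $v$ such that, in $S$-coordinates, every Euclidean ball of radius $\lambda/(2n)$ in $[-18,18]^n$ meets one of them. Such lines are obtained from a net in the projection of this cube along their direction.

For every $v\in V$, every chosen line $\ell$ parallel to it, every $z\in Y$ and every sign vector $s\in\{-1,1\}^r$, process the segment $\ell\cap M\cap B_{2R}(z)$, if it is nonempty, as follows.

- a) Ask for an active index $i$ at the midpoint $x$ of the current segment.
- b) Discard the points $x+ts_iv$ with $t>0$.
- c) After $\lceil\log_2N\rceil$ repetitions, add a point of the remaining segment to $X(S,\lambda)$.

Then $|X(S,\lambda)|\le A_1\lambda^{-d}$, where $A_1$ depends only on the fixed parameters.

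Let $S$ be a $\Delta$-localizer. Choose $v\in V$ with $|(f_i'(x^*),v)|\ge\gamma\zeta$ for all $i$. Each $(f_i'(x),v)$ then has a constant nonzero sign $s_i$ on $M\cap B_{3R}(x^*)$. Choose $z\in Y$ with $\|z-x^*\|\le R$, so that
$$x^*+\lambda(S-x^*)\subset B_R(x^*)\subset B_{2R}(z)\subset B_{3R}(x^*).$$
The set $x^*+\lambda(S-x^*)$ lies in $M\cap S[18]$. By Proposition 1.3, one of the chosen lines parallel to $v$ meets it. By (1.3), the minimum of $f$ on the corresponding segment is at most $f^*+A\lambda\Delta$.

For this segment and this sign vector, every discarded point satisfies
$$f(x+ts_iv)\ge f_i(x+ts_iv)>f_i(x)=f(x).$$
So no minimizer on the segment is discarded. The final segment has length at most $D/N$, and therefore
$$\min_{X(S,\lambda)}f-f^*\le A\lambda\Delta+LD/N .$$
Apply Lemma 4.1 with $\beta=1$, $A_2=A$ and $\varepsilon=LD/N$. Since $1/N\le N^{-1/2}T^{-1/d}$, the upper bound follows.

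The bisections use at most $T\lceil\log_2N\rceil$ index queries. The construction in Proposition 3.1 evaluates $f$ at $O(\ln N)$ distinct points and needs one index query at each. □

**Corollary 5.1.** *For $M=[0,1]^n$ and fixed parameters, $R_{\mathcal G}(T(T+1),T)\asymp T^{-n/(n-1)}$ as $T\to\infty$.*

R e m a r k 5.1. Thus, with the same numbers of noisy evaluations and output points, the rate $T^{-1/2}$ of [1, Theorem 2.1] can be improved to $T^{-n/(n-1)}$, and in general no further. The improvement is achieved by a different method, which uses $O(T\ln T)$ index queries, whereas the scheme of [1] uses $T$.

R e m a r k 5.2. The functions constructed in Theorem 2.1 are smooth, but their second derivatives are not bounded uniformly in $N$. A uniform bound $L_2$ extends the lower bound on the gradient to a fixed neighborhood of $M$, and Proposition 1.2 uses exactly this. The functions defined by (2.4) instead become independent of $t$ at distance $2b$ below the face $t=0$. This accounts for the different exponents in (0.2).

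## References

[1] R. A. Khachatryan, "Stochastic finite-difference schemes for nondifferentiable quasiconvex optimization: convergence rate", *Russian Universities Reports. Mathematics*, **31**:154 (2026), 168–185.

[2] R. Khachatryan, F. Lara, "Subgradient and stochastic finite-difference methods for constrained strongly quasiconvex optimization", 2026, arXiv: 2611.15144.

[3] B. T. Polyak, A. B. Tsybakov, "Optimal order of accuracy of search algorithms in stochastic optimization", *Problems of Information Transmission*, **26**:2 (1990), 126–133.

[4] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization", 2012, arXiv: 1209.2388.

[5] A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade, A. Rakhlin, "Stochastic convex optimization with bandit feedback", 2011, arXiv: 1107.1744.

[6] A. Carpentier, C. Rouyer, A. Tsybakov, A. Akhavan, "Sharp optimal algorithm for derivative-free stochastic convex optimization in one dimension", 2026, arXiv: 2607.12938.

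[7] R. Combes, A. Proutiere, "Unimodal bandits without smoothness", 2014, arXiv: 1406.7447.

[8] S. Astete-Morales, M.-L. Cauwet, O. Teytaud, "Analysis of different types of regret in continuous noisy optimization", 2016, arXiv: 1607.06651.

[9] F. H. Clarke, "Generalized gradients and applications", *Trans. Amer. Math. Soc.*, **205** (1975), 247–262.

[10] Yu. E. Nesterov, "Minimization methods for non-smooth convex and quasiconvex functions", *Matekon*, **29** (1984), 519–531.

[11] B. Awerbuch, R. Kleinberg, "Adaptive routing with end-to-end feedback: distributed learning and geometric approaches", *Proceedings of the 36th ACM Symposium on Theory of Computing*, 2004, 45–53.

[12] U. Feige, P. Raghavan, D. Peleg, E. Upfal, "Computing with noisy information", *SIAM Journal on Computing*, **23**:5 (1994), 1001–1018.
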